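# A narrow last layer does not control the generalisation gap of deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replica argument of Ariosto et al. predicts that, in teacher-student regression with quadratic loss, the normalised generalisation gap of a fully trained deep network is asymptotically at most $2N_{\rm out}/P$, where $N_{\rm out}$ is the width of the last hidden layer and $P$ is the number of examples. Here we ask how much this setting can improve on statistical learning theory. Consider a fully connected ReLU network with $L\ge5$ layers of width $n\ge8$ before the last hidden layer, and input dimension $D>n$. We construct one input distribution and one noiseless teacher for which global minimisation of the training error gives a gap at least of order $\min\{1,\sqrt{n(D-n)L\log n/P}\}$, for every $P$ and every $N_{\rm out}$. When outputs are clipped, $D\ge nL$ and $L,N_{\rm out}\le n$, this matches the Vapnik–Chervonenkis upper bound, including its depth and logarithmic factors. The same rate is then the minimax excess error of algorithms that return such a network. For $N_{\rm out}=1$, an argument based on Ramsey's theorem removes the condition on $D$: at each $P$, the worst-case gap is at least of order $\min\{1,\sqrt{N_{\rm tot}/P}\}$, where $N_{\rm tot}$ counts all the parameters.

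## I. Introduction

Deep neural networks (DNNs) usually generalise far better than statistical learning theory (SLT) guarantees. For a ReLU network with $N_{\rm tot}$ parameters, depth $L$ and bounded outputs, SLT bounds the difference between test and training errors by a multiple of $\sqrt{N_{\rm tot}L\log N_{\rm tot}/P}$ [2]. This estimate holds uniformly over all weights and allows arbitrary label noise. One may hope for much more when the weights have been optimised and the labels come from a fixed, noiseless teacher.

Ariosto, Pacelli, Ginelli, Gherardi and Rotondo [1] proposed such an improvement for the quadratic loss. They computed the gap of a model with quenched features and applied the result to the last layer of a trained DNN. For any architecture and teacher, and in the regime $1\ll N_{\rm out}\ll P$, they obtained the non-rigorous bound

$$\Delta\tilde\epsilon\le 2N_{\rm out}/P \tag{1}$$

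on the normalised gap.

The usual lower bounds of SLT do not decide whether an improvement of this kind is possible. They place random labels on $d$ shattered points. With the quadratic loss, a model that can interpolate these points has a unique optimum on them, and its gap is only of order $d/P$. The gap also decays as $1/P$ at a non-degenerate minimum [3]. Moreover, estimators allowed to leave a model of pseudo-dimension $V$ achieve excess error $O(V\log(eP/V)/P)$ for large $P$ [4].

Slower rates are known to arise when the teacher has several best approximations in the model [5–7]. The closest earlier result is due to Lecué and Mendelson [8]. For large $P$ and a suitably perturbed target, they bound the excess error of empirical minimisation from below in terms of the Gaussian width of the set of minimisers, divided by $\sqrt P$. That theorem does not say how large the width can be for a neural network. Sharp rates are known for purpose-built finite models [9], and a lower bound proportional to $\sqrt{\log D/P}$ is known for norm-constrained networks with noisy labels [10]. We know of no lower bound for the quadratic loss that reaches the Vapnik–Chervonenkis (VC) rate of a deep network when $P$ is much larger than its VC dimension.

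In this manuscript we construct teachers with exponentially many best approximations. For fully connected ReLU networks whose first layer is narrower than the input, the construction is explicit and the best approximations are exactly tied. When the first layer holds a constant fraction of the weights, a single teacher attains the VC rate along the whole learning curve, under the mild size conditions of Corollary 1. We then give a non-constructive argument for general architectures ending in one ReLU unit, which includes wide networks with low-dimensional inputs. The bounds on the gap concern training that nearly minimises the training error. Complete proofs are in the appendices.

## II. Generalisation gap of models with degenerate minima

We use the setting of [1]. The training set consists of $P$ independent inputs $x^\mu\in\mathbb R^D$ with law $\rho$, labelled by a teacher $f_{\rm T}$. For a student $f$ in a model $\mathcal F$, let

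$$\epsilon_{\rm g}(f)=\int(f-f_{\rm T})^2d\rho,\qquad \epsilon_{\rm t}(f)=\frac1P\sum_{\mu=1}^P\big(f(x^\mu)-f_{\rm T}(x^\mu)\big)^2,\qquad \epsilon^*=\inf_{f\in\mathcal F}\epsilon_{\rm g}(f).$$

A *training rule* is a measurable, possibly randomised, map from training sets to students $\hat f\in\mathcal F$. Its generalisation gap and its optimisation error are

$$\Delta\epsilon=\langle\epsilon_{\rm g}(\hat f)-\epsilon_{\rm t}(\hat f)\rangle,\qquad \eta=\big\langle\epsilon_{\rm t}(\hat f)-\inf_{\mathcal F}\epsilon_{\rm t}\big\rangle .$$

Here $\langle\cdot\rangle$ averages over all the randomness, and $\eta$ is assumed finite whenever the gap is discussed. Global minimisation means $\eta=0$, or $\eta$ arbitrarily small if the infimum is not attained.

The normalised gap is $\Delta\tilde\epsilon=\Delta\epsilon/T$, with $T=\int f_{\rm T}^2d\rho$. Our examples have $T\le1$, so a positive lower bound on $\Delta\epsilon$ also holds for $\Delta\tilde\epsilon$. We write

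$$\psi_P(d)=\min\{1,\sqrt{d/P}\},\qquad s_+=\max\{s,0\},$$

and $c,c',C$ denote positive absolute constants.

The calculation behind Eq. (1) averages over training sets with the hidden weights held fixed. Trained hidden weights, however, depend on the training set itself. This matters most when many students have the same generalisation error, because training can then select the one favoured by the fluctuations of the sample. For every rule,

$$\Delta\epsilon+\eta\ \ge\ \epsilon^*-\big\langle\inf_{\mathcal F}\epsilon_{\rm t}\big\rangle. \tag{2}$$

The next lemma, proved in Appendix A, bounds the right-hand side. It is a finite-sample form of the mechanism studied in [5–8].

**Lemma 1.** *Let $E_a^\pm$, $a=1,\dots,d$, be $2d$ disjoint sets of inputs, each of probability at least $p/(2d)>0$. Suppose that for every $\sigma\in\{\pm1\}^d$ there is a student $f_\sigma$ such that:*

*(i) $\epsilon_{\rm g}(f_\sigma)\le\epsilon^*+\zeta$;*

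*(ii) for every $a$, the mean squared error of $f_\sigma$ conditional on $E_a^{-\sigma_a}$ exceeds that conditional on $E_a^{\sigma_a}$ by at least $\gamma>0$.*

*Then, for every $P\ge1$,*

$$\big\langle\min_\sigma\epsilon_{\rm t}(f_\sigma)\big\rangle\le\epsilon^*+\zeta-\frac{\gamma p}{4}\,\psi_P(d). \tag{3}$$

Condition (ii) is a shattering property. The difficulty lies in (i). To reach large $P$, the tolerance $\zeta$ must be arbitrarily small, so all $2^d$ students have to be compared with every network of the given architecture.

## III. Generalisation gap of fully trained DNNs

Let $\mathcal F$ consist of the fully connected ReLU networks with biases that have input dimension $D$, then $L$ hidden layers of width $n$, and a last hidden layer $\phi$ of width $N_{\rm out}$. The output is $f(x)=v\cdot\phi(x)$.

### A. Networks whose first layer is narrower than the input

Split the input as $x=(z,u)$ with $z\in\mathbb R^n$. In our construction, some inputs lie on the subspace $u=0$ and carry a rapidly oscillating label. Equally many lie off that subspace and carry the label zero. A first layer that retains $z$ has no room left to detect whether $u=0$, so the best it can do is to predict half the oscillation on both groups. A third group of inputs penalises any first layer that gives up a direction of $z$.

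The first layer can nevertheless read $z+Bu$ in place of $z$ at no cost, for a whole polytope of matrices $B$. Each digit of $B$ sets the phase of the oscillation on its own group of inputs. Storing information in the digits of first-layer weights is an idea from the VC lower bounds of [11, 2], and the oscillation is produced by folding, as in [12]. The new ingredient is a regression problem for which all these networks are exact global minimisers of $\epsilon_{\rm g}$. Appendix B turns this into our central result.

**Theorem 1.** *Let $n\ge8$, $L\ge5$ and $D>n$, and put*

$$N_{\rm eff}=n(D-n)L\log n .$$

*There are an input law $\rho$ and a teacher $f_{\rm T}:\mathbb R^D\to[0,2]$, with $1/4\le T\le1$, such that for every $N_{\rm out}\ge1$, every $P\ge1$ and every training rule,*

$$\Delta\epsilon+\eta\ \ge\ c\,\psi_P(N_{\rm eff}). \tag{4}$$

*The teacher is a ReLU network of the same depth as the student and of width at most $n+2$. If the rule globally minimises $P\epsilon_{\rm t}+\lambda\|\vartheta\|^2$ over all the parameters $\vartheta$, with $\lambda>0$, then $\Delta\epsilon\ge c\,\psi_P(N_{\rm eff})-\lambda\Lambda/P$, where $\Lambda$ depends only on $n,L,D$.*

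Minimisers of the regularised loss exist, and their last layer is optimal given the other weights. They are therefore among the configurations to which Eq. (1) is meant to apply. At fixed $\lambda$, their gap exceeds $2N_{\rm out}/P$ by a factor growing at least as $\sqrt P$.

Equation (1) also fails in the proportional limit. Take $D=2n$, $N_{\rm out}=n$ and $P=\alpha n$. For any fixed $\alpha$, the gap under global minimisation stays above an absolute constant as $n\to\infty$, whereas Eq. (1) gives $2/\alpha$.

A rule can reduce its gap by fitting the data less well. The next result shows that this does not give a faster rate for its test error.

**Theorem 2.** *Take the architecture, the teacher and the law $\rho$ of Theorem 1. For every $P$ and every training rule, there is an input law $\rho'$ with $\rho/2\le\rho'\le3\rho/2$ such that, with all quantities computed under $\rho'$,*

$$\langle\epsilon_{\rm g}(\hat f)\rangle-\epsilon^*\ \ge\ c\,\psi_P(N_{\rm eff}).$$

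Both theorems remain true if the output of every student is clipped to $[0,2]$. For that model SLT supplies an upper bound, and the two bounds meet.

**Corollary 1.** *Let $n\ge8$, $5\le L\le n$, $1\le N_{\rm out}\le n$ and $D\ge nL$. Clip the outputs to $[0,2]$, and consider all input laws and all teachers with values in $[0,2]$. Put $\Psi=\psi_P(N_{\rm tot}L\log n)$. For every $P$, each of the following lies between $c\Psi$ and $C\Psi$:*

*(i) the worst-case gap $\Delta\epsilon$ of any rule whose optimisation error is always at most $c'\Psi$;*

*(ii) the minimax value of $\langle\epsilon_{\rm g}(\hat f)\rangle-\epsilon^*$ over all training rules.*

Theorem 2 and Corollary 1 are proved in Appendix C. For these architectures and small $\varepsilon$, returning a network within $\varepsilon$ of the best one takes $\Theta(N_{\rm tot}L\log n/\varepsilon^2)$ examples. By [4], a mixture of networks achieves the same accuracy with $O(N_{\rm tot}L\log n\,\log(1/\varepsilon)/\varepsilon)$ examples.

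### B. General architectures with one unit in the last layer

When $n\ge D$, the first layer need not lose any information, and we cannot identify the optimal networks. We can still prove that they are numerous in the case most favoured by Eq. (1), namely $N_{\rm out}=1$.

Let the students be $f=v\,g_+$, with $v\in\mathbb R$ and $g\in\mathcal G$. Here $\mathcal G$ is any family of functions closed under positive rescaling and addition of constants, such as the pre-activations of a fully connected unit placed on top of an arbitrary network. Suppose that there are distinct inputs $x_1,x_2,\dots$, integers $W,\mathcal C\ge1$ and a finite $C_0$ such that, for every non-empty finite index set $I$:

- **(H1)** the family $\mathcal G$ produces at most $C_0|I|^W$ sign patterns $(\mathbf 1[g(x_i)>0])_{i\in I}$;
- **(H2)** for any $\mathcal C$ of the inputs indexed by $I$, some student equals $1$ on them and $0$ on the others.

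Thus $\mathcal C$ is a storage capacity. Condition (H1) holds with $W=N_{\rm tot}$ for every feed-forward network with piecewise polynomial activations, including convolutional ones.

Ramsey's theorem provides inputs that the architecture can distinguish, up to any prescribed accuracy, only through their order. We place on these inputs more peaks than the student can fit. Many of the peaks of an optimal student can then be moved independently at almost no cost. The details are in Appendix D.

**Theorem 3.** *Assume (H1) and (H2). For every $P_{\max}$ there are a finitely supported input law and a teacher with values in $[-1,1]$ such that, for every $P\le P_{\max}$ and every training rule,*

$$\Delta\epsilon+\eta\ \ge\ c\,(\mathcal C/W)^5\,\psi_P(\mathcal C).$$

For fully connected ReLU networks restricted to a line, both $W$ and $\mathcal C$ can be taken of order $n^2L$. Together with Theorem 1, this covers every input dimension.

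**Corollary 2.** *Consider the fully connected model with $n\ge8$, $L\ge5$, $N_{\rm out}=1$ and any $D\ge1$. For every $P_{\max}$ there are an input law and a teacher, with $|f_{\rm T}|\le2$ and $T\le1$, such that $\Delta\epsilon+\eta\ge c\,\psi_P(N_{\rm tot})$ for every $P\le P_{\max}$ and every training rule.*

## IV. Discussion and Future Perspectives

The setting of [1] has four features that might be expected to help: the loss is quadratic, the labels are noiseless, the problem stays fixed as $P$ grows, and the last layer is optimised. For the architectures of Corollary 1, all four together improve the worst-case bound of SLT by at most a constant factor. Any better bound must use further information on the data or on the training dynamics. Our examples do not bear on the calculation for quenched features in [1], or on the experiments reported there.

The results have the following limitations.

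(i) The problems are worst cases. Their input laws have no density, their teachers cannot be represented by the student, and the constants we obtain are small.

(ii) The bounds on the gap are informative only when the training loss is nearly minimised. Theorem 2 applies to every algorithm, including stochastic gradient descent, but it concerns the excess test error.

(iii) For $D\le n$ we treat only $N_{\rm out}=1$, and the problem depends on $P_{\max}$.

(iv) For $D\ll nL$ our lower bounds do not reach the VC upper bound.

The last point suggests a question. In Theorem 1, each free weight of the first layer contributes about $L\log n$ binary choices to the degeneracy of the optimum. For the deeper weights we obtain only a constant number of choices each. It would be interesting to know whether they can contribute more, or whether depth has a weaker effect on the gap at large $P$ than on the VC dimension.

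## Appendix A: Selection among degenerate minima

We prove Lemma 1. Let $\nu_a^\pm$ be $\rho$ conditioned on $E_a^\pm$. The sets are disjoint, so $p\le1$ and

$$\rho=\frac p{2d}\sum_{a=1}^d(\nu_a^++\nu_a^-)+(1-p)\nu_0$$

for some probability law $\nu_0$. Put $\nu_0^\pm=\nu_0$. To generate $x^\mu$, draw an index $a_\mu\in\{0,\dots,d\}$ with probabilities $1-p,p/d,\dots,p/d$ and an independent fair sign $s_\mu$. Then sample $x^\mu$ from $\nu_{a_\mu}^{s_\mu}$.

Write $\ell_\sigma=(f_\sigma-f_{\rm T})^2$, and let $\nu(\ell)$ denote an integral. Define

$$m_a(\sigma)=\tfrac12(\nu_a^++\nu_a^-)(\ell_\sigma),\qquad \delta_a(\sigma)=(\nu_a^--\nu_a^+)(\ell_\sigma).$$

Condition (ii) reads $\sigma_a\delta_a(\sigma)\ge\gamma$ for $a\ge1$.

Let $M_a=\sum_\mu s_\mu\mathbf 1[a_\mu=a]$, and choose $\sigma_a=\operatorname{sign}M_a$, breaking ties with independent fair coins. Conditionally on the indices, the signs and the coins, the mean of $\epsilon_{\rm t}(f_\sigma)$ is

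$$\frac1P\sum_\mu m_{a_\mu}(\sigma)-\frac1{2P}\sum_{a=1}^dM_a\delta_a(\sigma)\ \le\ \frac1P\sum_\mu m_{a_\mu}(\sigma)-\frac\gamma{2P}\sum_{a=1}^d|M_a| .$$

Given the indices $(a_\mu)$, the vector $\sigma$ is uniform, so it is independent of them. The first sum on the right therefore has mean $\langle\epsilon_{\rm g}(f_\sigma)\rangle\le\epsilon^*+\zeta$.

With $\kappa=pP/d$, we have $\langle M_a^2\rangle=\kappa$ and $\langle M_a^4\rangle\le\kappa+3\kappa^2$. Hölder's inequality gives

$$\langle|M_a|\rangle\ge\frac{\langle M_a^2\rangle^{3/2}}{\langle M_a^4\rangle^{1/2}}\ge\frac{\kappa}{\sqrt{1+3\kappa}}\ge\frac\kappa2\,\psi_P(d).$$

Summing over $a$ proves Eq. (3). ∎

## Appendix B: The explicit construction

We prove Theorem 1.

### Teacher and students

Put $m=D-n$ and

$$q=n^{L-2},\qquad K=q\Big\lfloor\frac{n-3}2\Big\rfloor,\qquad k=\Big\lfloor\log_8\frac K{8n}\Big\rfloor,$$

$$R=64nK,\qquad V=16n^2,\qquad H=5nK+3nV .$$

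Since $n\ge8$, we have $K/(8n)\ge n^{L-2}/32\ge n^{L-11/3}$. Using $L\ge5$, it follows that

$$k\ge\tfrac2{15}L\log_8n,\qquad 8^k\le K/(8n). \tag{B1}$$

Let $\tau(s)=\operatorname{dist}(s,2\mathbb Z)$, and define a sawtooth and a ramp:

$$h_0(s)=\tau(s)\mathbf 1[0\le s\le2K],\qquad h_1(s)=(s-H)_+-(s-H-1)_+ .$$

Put $h=h_0+h_1$, and $S(z)=\sum_j(z_j)_+$ for $z\in\mathbb R^n$. For $(z,u)\in\mathbb R^n\times\mathbb R^m$ and $B\in\mathbb R^{n\times m}$, set

$$f_{\rm T}(z,u)=\big(2h_0(S(z))-|u_1+\dots+u_m|\big)_++h_1(S(z)),\qquad f_B(z,u)=h\big(S(z+Bu)\big).$$

The supports of $h_0$ and $h_1$ are disjoint, so $0\le f_{\rm T}\le2$ and $0\le f_B\le1$.

Each $f_B$ belongs to $\mathcal F$. The first layer computes the $n$ terms of $s=S(z+Bu)$. The function

$$\chi(s)=\tau(s/q)\mathbf 1[0\le s\le2K]+h_1(s)/q$$

is continuous and piecewise linear, vanishes for $s\le0$, and has $2K/q+3\le n$ breakpoints. It is therefore a linear combination of the units of the second layer. Each of the next $L-2$ layers uses $n$ units to apply $a\mapsto\tau(na)$ on $[0,1]$. Since $\tau(l\,\tau(a))=\tau(la)$ for integer $l$, the result is $\tau(q\chi(s))=h(s)$. One unit of the last hidden layer passes on this non-negative value.

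The teacher is computed in the same way, with $B=0$ and with the ramp kept out of the folding. At most two additional units per layer compute and carry $|u_1+\dots+u_m|$ and $h_1(S(z))$.

### Inputs

An input is $(z,te_i)$, where $e_i$ is a uniformly chosen basis vector of $\mathbb R^m$. The pair $(z,t)$ is drawn independently of $i$, from the equal mixture of two laws.

*Signal law.* The coordinates $z_j$ are independent, with density $R^{-1}e^{(z_j-4K)/R}$ on $(-\infty,4K]$. Call their joint density $\pi$. Independently, $t=0$ with probability $1/2$, and otherwise $t$ is uniform on $\{\pm8,\pm8^2,\dots,\pm8^k\}$. Here $S(z)\le4nK<H$. Writing $g=h_0\circ S$, the label is $2g(z)$ when $t=0$ and zero otherwise.

*Guard law.* Draw independently a uniform non-empty set $J\subseteq\{1,\dots,n\}$, a fair bit $y$ and a uniform $t\in[0,1]$. Let $j_0=\min J$. The coordinates $z_j$ with $j\ne j_0$ are independent, uniform on $[V,2V]$ for $j\in J$ and on $[-2V,-V]$ for $j\notin J$. The remaining coordinate is fixed by

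$$\sum_{j\in J}z_j=H-\frac n2+2ny. \tag{B2}$$

Then $z_{j_0}\ge H-n/2-2nV\ge1$. Hence $S(z)$ equals the sum in Eq. (B2), and the label is $y$.

For a function $\varphi(z,t)$, let $\mathcal R_{\rm s}(\varphi)$ and $\mathcal R_{\rm g}(\varphi)$ be its mean squared errors under the signal and guard laws. Define

$$\mathcal R_0=\int g^2\pi\ \le\ \Pr\nolimits_\pi(S>0)\ \le\ \frac{4nK}R=\frac1{16}.$$

In particular, $T=1/4+\mathcal R_0$ lies in $[1/4,1]$.

### Lower bound on the generalisation error

**Lemma 2.** *If a measurable function $\varphi$ on $\mathbb R^n\times\mathbb R$ is constant on every line parallel to some vector $(\beta,\beta_0)\ne0$, then $\mathcal R_{\rm s}(\varphi)+\mathcal R_{\rm g}(\varphi)\ge\mathcal R_0$.*

*Proof.* Suppose first that $\|\beta\|_\infty\le16n|\beta_0|$. Then $\varphi(z,t)=F(z+tb)$, with $F=\varphi(\cdot,0)$ and $b=-\beta/\beta_0$. By Eq. (B1), $\|tb\|_\infty\le2K$ under the signal law.

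Let $\Omega=\{w\in\mathbb R^n:S(w)\le2K\}$, outside which $g$ vanishes. For $w\in\Omega$, every coordinate of $w$ and of $w-tb$ is at most $4K$. The density $\pi_b$ of $z+tb$, conditional on $t\neq0$, therefore satisfies

$$\pi_b(w)=\pi(w)\,\frac1k\sum_{r=1}^k\cosh\Big(\frac{8^r}R\sum_jb_j\Big)\ \ge\ \pi(w)\qquad(w\in\Omega). \tag{B3}$$

It follows that

$$\mathcal R_{\rm s}(\varphi)=\frac12\int(F-2g)^2\pi+\frac12\int F^2\pi_b\ \ge\ \int_\Omega\big[g^2+(F-g)^2\big]\pi\ \ge\ \mathcal R_0. \tag{B4}$$

In the remaining case, normalise so that $\|\beta\|_\infty=1$ and $|\beta_0|<1/(16n)$. Put $\beta_J=\sum_{j\in J}\beta_j$. Adding or removing a fixed index with $|\beta_j|=1$ changes $\beta_J$ by $\pm1$. Hence $|\beta_J|\ge1/2$ for at least half of all subsets $J$, and these subsets are non-empty.

Fix such a $J$, and translate by $(2n/\beta_J)(\beta,\beta_0)$. This maps the hyperplane (B2) with $y=0$ to the one with $y=1$, and it preserves $\varphi$. On both hyperplanes, the free coordinates $((z_j)_{j\ne j_0},t)$ are uniform on the same box. The translation moves each $z_j$ by at most $4n$, and $t$ by at most $1/4$. The fraction of the box that it maps into the box is thus at least

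$$1-(n-1)\frac{4n}V-\frac14\ \ge\ \frac12 .$$

On each pair of matched points, the average error is $\frac12[\varphi^2+(\varphi-1)^2]\ge\frac14$. Therefore $\mathcal R_{\rm g}(\varphi)\ge\frac12\cdot\frac12\cdot\frac14=\frac1{16}\ge\mathcal R_0$. ∎

Every student, clipped or not, depends on its input only through $n$ linear forms. For each $i$, these forms have a non-trivial common kernel on the $(n+1)$-dimensional space of vectors $(z,te_i)$. Lemma 2 thus applies to $\varphi(z,t)=f(z,te_i)$. Averaging over $i$ gives

$$\epsilon_{\rm g}(f)\ge\mathcal R_0/2\qquad\text{for every student, clipped or not.} \tag{B5}$$

### A polytope of minimisers

Let $\|b\|_\infty\le1$ and $\sum_jb_j=0$, and consider $\varphi(z,t)=h(S(z+tb))$.

Under the signal law, $S(z+tb)\le5nK\le H$, so $\varphi=g(z+tb)$. Equality holds in Eq. (B3), and hence in Eq. (B4) with $F=g$. Thus $\mathcal R_{\rm s}(\varphi)=\mathcal R_0$.

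Under the guard law, $|z_j|\ge1\ge|tb_j|$ for all $j$, so $S(z+tb)=S(z)+t\sum_{j\in J}b_j$. Because $b$ has zero sum, $|\sum_{j\in J}b_j|\le n/2$. Hence $S(z+tb)$ lies in $[H-n,H]$ when $y=0$, and is at least $H+n$ when $y=1$. Thus $\varphi=y$ and $\mathcal R_{\rm g}(\varphi)=0$.

Together with Eq. (B5), this shows that

$$\epsilon_{\rm g}(f_B)=\epsilon^*=\mathcal R_0/2 \tag{B6}$$

whenever $B$ has entries in $[-1,1]$ and zero column sums.

### Digits and cells

Let $n'=\lfloor n/2\rfloor$. The index $a$ of Lemma 1 ranges over the triples $(i,j,r)$ with $1\le i\le m$, $1\le j\le n'$ and $1\le r\le k$. By Eq. (B1), their number is $d=mn'k\ge cN_{\rm eff}$. Given $\sigma\in\{\pm1\}^d$, set

$$B_{ji}=\sum_{r=1}^k\frac{1-\sigma_{ijr}}2\,8^{-r},\qquad B_{j+n',i}=-B_{ji},$$

with a zero last row if $n$ is odd. By Eq. (B6), the student $f_\sigma=f_B$ satisfies condition (i) of Lemma 1 with $\zeta=0$.

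For $s=\pm1$, let $E_a^s$ consist of the inputs $(z,8^re_i)$ such that

$$z_{j'}\le-K\ \text{ for all }j'\ne j,\qquad z_j\in\frac{1-s}2+\bigcup_{l\in\mathbb Z,\ 0\le l<K/2}\Big[2l,2l+\frac18\Big].$$

These sets are disjoint, and the teacher vanishes on them. All the shifts satisfy $|8^rB_{j'i}|\le K/(56n)$. On $E_a^s$ we therefore have $S(z+Bu)=z_j+8^rB_{ji}\in[0,2K]$. Modulo $2$, this number equals

$$\frac{1-s}2+\frac{1-\sigma_a}2+e,\qquad 0\le e\le\frac18+\frac17<\frac13 .$$

Hence $f_\sigma\le1/3$ on $E_a^{\sigma_a}$ and $f_\sigma\ge2/3$ on $E_a^{-\sigma_a}$. Condition (ii) holds with $\gamma=4/9-1/9=1/3$.

It remains to bound the probability of a cell. The signal law, the index $i$ and the value $t=8^r$ are selected with probability $1/(8mk)$. Each event $z_{j'}\le-K$ has probability $e^{-5K/R}$. The allowed values of $z_j$ have total length at least $K/16$ and density at least $R^{-1}e^{-4K/R}$. Since $mkn\le3d$,

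$$\rho(E_a^s)\ \ge\ \frac1{8mk}\,e^{-5nK/R}\,\frac K{16R}\ \ge\ \frac{2^{-14}}{mkn}\ \ge\ \frac{2^{-15}}{2d}.$$

Lemma 1 applies with $p=2^{-15}$, and Eq. (2) gives Eq. (4).

Finally, let $\Lambda$ be the largest squared parameter norm among the finitely many networks $f_\sigma$. A minimiser of the regularised loss satisfies $\epsilon_{\rm t}(\hat f)\le\min_\sigma\epsilon_{\rm t}(f_\sigma)+\lambda\Lambda/P$ and $\epsilon_{\rm g}(\hat f)\ge\epsilon^*$. The last assertion of Theorem 1 follows from Eq. (3). Clipping changes neither the $f_\sigma$ nor Eq. (B5), so the proof also covers the clipped model. ∎

## Appendix C: Arbitrary training rules and the upper bound

### Proof of Theorem 2

We use a hypercube of perturbations, as in Assouad's method [13]. Keep the objects of Appendices A and B, and put $\epsilon_0=\mathcal R_0/2$ and $\alpha=\gamma\psi_P(d)/16$. For $\xi\in[-1,1]^d$, define

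$$\rho_\xi=\rho+\frac{p\alpha}{2d}\sum_a\xi_a(\nu_a^+-\nu_a^-).$$

This is a probability law between $(1-\alpha)\rho$ and $(1+\alpha)\rho$, with $\alpha<1/2$. Let $\epsilon_\xi$ be the generalisation error under $\rho_\xi$. For $\xi\in\{\pm1\}^d$, condition (ii) of Lemma 1 gives

$$\inf_{\mathcal F}\epsilon_\xi\le\epsilon_\xi(f_\xi)\le\epsilon_0-p\alpha\gamma/2. \tag{C1}$$

Draw $\xi$ uniformly from $\{\pm1\}^d$ and the training set from $\rho_\xi$. Let $\bar\xi$ be the posterior mean of $\xi$. Let $\bar f$ be the output of the rule, clipped to $[0,2]$. Its squared error lies in $[0,4]$ and is pointwise no larger than that of $\hat f$. Since $\epsilon_\xi$ is affine in $\xi$, Eq. (B5) yields

$$\langle\epsilon_\xi(\hat f)\rangle\ \ge\ \langle\epsilon_{\bar\xi}(\bar f)\rangle\ \ge\ \epsilon_0-\frac{2p\alpha}d\sum_a\langle|\bar\xi_a|\rangle. \tag{C2}$$

The quantity $\langle|\bar\xi_a|\rangle$ is the total variation distance between the laws of the training set given $\xi_a=1$ and given $\xi_a=-1$. Suppose that $\xi$ and $\xi'$ differ only at $a$. Then $\rho_\xi$ and $\rho_{\xi'}$ differ only on $E_a^\pm$. There their difference has magnitude $(p\alpha/d)\nu_a^\pm$, and both are at least $(p/4d)\nu_a^\pm$. Consequently

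$$\mathrm{KL}(\rho_\xi\|\rho_{\xi'})\le\chi^2(\rho_\xi\|\rho_{\xi'})\le8p\alpha^2/d .$$

Pinsker's inequality and the convexity of total variation give $\langle|\bar\xi_a|\rangle\le2\alpha\sqrt{pP/d}\le\gamma/8$. By Eqs. (C1) and (C2), the excess error averaged over $\xi$ is at least

$$p\alpha\gamma/4=p\gamma^2\psi_P(d)/64.$$

Some $\xi$ attains at least this value, and we take $\rho'=\rho_\xi$. ∎

### Proof of Corollary 1

Under the stated conditions, $N_{\rm tot}$ and $n(D-n)$ are both comparable to $nD$. The lower bounds then follow from Theorems 1 and 2, provided $c'$ is small enough.

For the upper bounds we use two known results. First, a ReLU network with $N_{\rm tot}$ parameters, $L+2$ layers and $U$ units has pseudo-dimension $O(N_{\rm tot}L\log U)$ [2]. Here $U\le n^2+n+1$, and clipping does not increase the pseudo-dimension.

Second, a $[0,2]$-valued model of pseudo-dimension at most $V$ satisfies

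$$\big\langle\sup_f|\epsilon_{\rm g}(f)-\epsilon_{\rm t}(f)|\big\rangle\le C\psi_P(V)$$

for every input law and every $[0,2]$-valued teacher. This follows from the covering and chaining bounds in [14, Theorems 2.6.7 and 2.14.1], since the loss is $4$-Lipschitz on this range.

Every rule therefore has gap at most $C\Psi$, and excess error at most $2C\Psi+\eta$. An approximate minimiser of the training error makes $\eta$ as small as we wish. ∎

## Appendix D: General architectures

The notation in this appendix is independent of Appendix B. A *run* is a maximal block of consecutive positive entries in a sequence. The first step below is a known relation between alternation and growth functions along indiscernible sequences [15]. The second follows the construction of spreading models in [16]. We prove both in the form we need. Conditions (H1) and (H2) pass to subsequences of the inputs.

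### Bounding the number of runs

Call an increasing tuple of inputs, of odd length, *alternating* if some $g\in\mathcal G$ has signs $+,-,+,\dots,+$ on it, where $-$ means non-positive. Choose $M$ with $2^M>C_0M^W$. By Ramsey's theorem, there is an infinite subsequence in which either all $(2M+1)$-tuples are alternating or none is.

In the first case, $M$ widely spaced inputs would be shattered, because every sign pattern of length $M$ occurs inside the alternating pattern. This contradicts (H1). So every $g$ has at most $M$ runs on that subsequence.

Let $k$ be the least integer such that, on some infinite subsequence, every $g$ has at most $k$ runs. Pass to that subsequence. Condition (H2) gives $k\ge\mathcal C$. By Ramsey's theorem and the minimality of $k$, we may also assume that every $(2k-1)$-tuple is alternating.

For any $M$, group the inputs numbered $2,\dots,2M+1$ into $M$ consecutive pairs. Any $k-1$ pairs, together with the first input, form an alternating tuple. Hence some $g$ has signs $(-,+)$ on each of these pairs. A single sign pattern does so on at most $k$ pairs, and thus serves at most $k$ choices. By (H1),

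$$\binom M{k-1}\le k\,C_0(2M+1)^W .$$

Letting $M\to\infty$ gives $\mathcal C\le k\le W+1$. Put $\theta=\mathcal C/k$, so that $\mathcal C/(2W)\le\theta\le1$.

### Limit profiles

For an increasing $M$-tuple $I$, let $Y_I$ be the closure of $\{(g(x_i)_+)_{i\in I}:g\in\mathcal G\}$ in the compact metrisable space $[0,\infty]^M$. The non-empty compact subsets of this space form a compact space in the Hausdorff metric.

For each $M$ and $j$, partition the latter space into finitely many sets of diameter at most $1/j$, and colour $I$ by the set containing $Y_I$. Ramsey's theorem and a diagonal argument give a subsequence along which, for every $M$, the sets $Y_I$ converge to a limit $Y_M$ as $\min I\to\infty$. We call the elements of $Y_M$ *profiles*. They have the following properties.

(a) Deleting any fixed coordinate maps $Y_{M+1}$ onto $Y_M$. Indeed, the projection maps $Y_I$ onto the set for the shortened tuple, and it is continuous in the Hausdorff metric.

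(b) A profile has at most $k$ runs. Otherwise, take $\delta>0$ smaller than all its positive entries, and a sufficiently close approximant $g_+$. Then $g-\delta$ would have more than $k$ runs.

(c) If $u$ is a profile and $\delta\ge0$, then $(u-\delta)_+$ is a profile, because $(g_+-\delta)_+=(g-\delta)_+$.

(d) Every vector with $\mathcal C$ ones and all other entries zero is a profile, by (H2).

(e) In a profile, a block of $k+2$ consecutive zeros can be lengthened arbitrarily. To see this, use (a) to insert a new coordinate in each of its $k+1$ internal gaps. By (b), one of the new entries is zero. Delete the others and repeat.

### Peaks and valleys

Set

$$A=17/\theta,\qquad \Gamma=5A^2/\theta,\qquad G=2(k+1)^2 .$$

A *peak* is one site, with weight $1$ and label $1$. A *valley* consists of $G$ consecutive sites, each with weight $\Gamma/G$ and label $-A/\Gamma\in[-1,0)$. Consider a chain of $N$ peaks alternating with $N+1$ valleys, and write $w_i$ and $y_i$ for its weights and labels. The gain of a vector $u$ over the zero predictor is

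$$\Phi(u)=\sum_iw_i(2y_iu_i-u_i^2).$$

On $[0,\infty]^M$ this is a continuous function with values in $[-\infty,\infty)$. Let $\Phi_N$ be its maximum over profiles. For $N\ge k$, property (d) gives $\Phi_N\ge\mathcal C$, so every maximiser has finite entries.

Let $u$ be a maximiser, with $n_+$ positive peaks and $\omega G$ positive valley sites. By (c), the right derivative of $\Phi((u-\delta)_+)$ at $\delta=0$ is non-positive. This gives

$$n_+-A\omega=\sum_{u_i>0}w_iy_i\ \ge\ \sum_iw_iu_i\ \ge\ 0 .$$

A run containing $j$ peaks contains at least $j-1$ entire valleys, so $n_+\le k+\omega$. Therefore

$$\omega\le\frac k{A-1}\le\frac{\mathcal C}{16}. \tag{D1}$$

Call a peak together with the following valley a *period*. A run that meets $j$ periods contains at least $j-2$ entire valleys. Hence at most $2k+\omega\le3k$ periods contain a positive entry. Deleting periods on which $u$ vanishes, and using (a), we obtain

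$$\Phi_N\le\Phi_{3k}\qquad(N\ge3k). \tag{D2}$$

Now fix a maximiser $u$ for $N=3k$. Valleys contribute at most $0$ to its gain, and each peak contributes at most $1$. The peaks contributing less than $\theta/6$ contribute at most $\mathcal C/2$ in total. So at least $\mathcal C/2$ peaks contribute $\theta/6$ or more.

Call a valley *open* if it contains $k+2$ consecutive zeros. By (b), a valley that is not open has at most $(k+1)^2=G/2$ zeros. By Eq. (D1), there are at most $2\omega\le\mathcal C/8$ such valleys, and they are adjacent to at most $\mathcal C/4$ peaks. We can thus choose $d=\lceil\mathcal C/4\rceil$ peaks, numbered $i_1<\dots<i_d$, each contributing at least $\theta/6$ and lying between two open valleys.

Fix a block of $k+2$ zeros in each open valley. Given $\sigma\in\{\pm1\}^d$, for each $a$ use (e) to add $G+1$ zeros to a block adjacent to peak $i_a$. Use the valley on its right if $\sigma_a=1$, and the valley on its left otherwise. This produces a profile $u^\sigma$ on the chain with $N'=3k+d\le4k$ peaks.

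Every positive entry has moved by a whole number of periods, so $\Phi(u^\sigma)=\Phi_{3k}$. By Eq. (D2), all the $u^\sigma$ are maximisers for the longer chain.

Let $E_a^+$ be peak number $i_a+a-1$ of the longer chain, and let $E_a^-$ be peak number $i_a+a$. These $2d$ sites are distinct. The entry originally at peak $i_a$ lands on $E_a^{\sigma_a}$, while $E_a^{-\sigma_a}$ receives an inserted zero. The squared errors at these two sites are respectively at most $1-\theta/6$ and exactly $1$.

### Proof of Theorem 3

Place the longer chain on a tuple $I$ of inputs, with teacher values $y_i$ and probabilities $w_i/Z$, where

$$Z=N'+(N'+1)\Gamma\le9k\Gamma .$$

Then $\epsilon_{\rm g}(f)=T-\Phi(f|_I)/Z$ for every student.

A student with $v\le0$ can gain only on the valleys, so its gain is at most $(N'+1)A^2/\Gamma\le\mathcal C\le\Phi_{N'}$. For $v>0$, the factor $v$ can be absorbed into $g$. The supremum of the gain is then $\max_{Y_I}\Phi$, which tends to $\Phi_{N'}$ as $\min I\to\infty$. In the same limit, each of the finitely many profiles $u^\sigma$ is approximated arbitrarily well by students.

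For any $\zeta>0$, a sufficiently late tuple $I$ therefore satisfies the hypotheses of Lemma 1, with

$$\gamma=\frac\theta{12},\qquad p=\frac{2d}Z\ge\frac\theta{18\Gamma}\ge c\,\theta^4 .$$

Choose $\zeta=\gamma p\,\psi_{P_{\max}}(d)/8$. For every $P\le P_{\max}$, Eqs. (2) and (3) give

$$\Delta\epsilon+\eta\ \ge\ \frac{\gamma p}8\,\psi_P(d)\ \ge\ c\,(\mathcal C/W)^5\,\psi_P(\mathcal C).\qquad∎$$

### Fully connected networks

We first check (H1) for piecewise polynomial activations. Enumerate the possible pieces on which the units operate. For each input, the sign of $g$ is then determined by the signs of a bounded number of polynomials of bounded degree in the $W$ relevant parameters. Warren's bound, in the form stated in [2], says that $M\ge W$ polynomials of degree at most $r$ in $W$ variables have at most $2(2eMr/W)^W$ sign vectors. This gives (H1).

For Corollary 2, take the inputs $x_s=se_1$, with $s=1,2,\dots$. At most $2n^2L$ parameters affect $g$ on these inputs, so we may take $W=2n^2L$.

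For (H2) we use a standard two-layer memorisation device (compare [17]). Let $r=\lfloor(n-2)/3\rfloor$, and take any $r^2$ positive integers, sorted as

$$s_{1,1}<\dots<s_{1,r}<s_{2,1}<\dots<s_{r,r}.$$

On integer inputs, a layer with $2(r-1)$ units computes the steps

$$\mathbf 1[s\ge s_{l,1}]=(s-s_{l,1}+1)_+-(s-s_{l,1})_+,\qquad l=2,\dots,r .$$

Let $l(s)$ be one plus the sum of these steps. For each $j$, the number $s-s_{l(s),j}$ is an affine function of $s$ and the steps. A second layer with $3r$ units therefore computes

$$\sum_{j=1}^r\big(1-|s-s_{l(s),j}|\big)_+ ,$$

which is the indicator of the chosen integers. Two further units per layer carry $s$ and the sum of the indicators computed so far. Stacking these blocks proves (H2) with $\mathcal C=\lfloor L/2\rfloor r^2\ge n^2L/108$.

If $D\le2n$, then $N_{\rm tot}\le Cn^2L$, and Corollary 2 follows from Theorem 3. If $D>2n$, then $N_{\rm tot}\le CnDL\le 2CN_{\rm eff}$, and it follows from Theorem 1. ∎
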